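# Instance-Optimal Regional Bandits with Arbitrarily Large Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regional bandit model of Wang, Zhou and Shen, in which each of $M$ groups of arms depends on one unknown scalar through known monotone functions. We give an anytime policy, **CORE-g**, whose regret on almost every instance of that model is at most $c(\boldsymbol\theta)\log T+O((\log T)^{6/7})$. Here $c(\boldsymbol\theta)$ is the smallest coefficient possible under standard Gaussian noise. The result follows from a finite-time bound for general monotone functions, in which neither the group sizes nor any smoothness constants appear. The same policy has the optimal worst-case regret $O(\sqrt{MT})$. The main tool is a core set: in any monotone group, $O(\ell^2)$ arms chosen without knowledge of the parameter nearly solve the optimal exploration problem, with an error of order $1/\ell$.

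## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of several arms and sees a noisy reward from that arm alone. Performance is measured by regret, the expected reward lost against always pulling a best arm. When the arms are unrelated, each must be explored separately [2]. When they all depend on one parameter, as in the global bandit [5], every pull is informative about every arm.

Wang, Zhou and Shen [1] introduced the *regional bandit* to cover the cases in between. Group $m$ has $K_m$ arms and its own parameter $\theta_m$. They assume that each mean reward function satisfies

$$D_1|\lambda-\lambda'|^{\gamma_1}\le|\mu_{m,k}(\lambda)-\mu_{m,k}(\lambda')|\le D_2|\lambda-\lambda'|^{\gamma_2},\qquad 0<\gamma_2\le1<\gamma_1. \tag{1}$$

We quote their results with constants common to all arms. Put $\xi=\gamma_2/(2\gamma_1)<1/2$ and $A=D_2D_1^{-\gamma_2/\gamma_1}$, and let $\Delta_m$ be the gap of group $m$. Their main theorem [1, Theorem 4] bounds the regret of the UCB-g policy by

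$$\sum_{m:\Delta_m>0}\alpha_m\Big(\frac{2A}{\Delta_m}\Big)^{1/\xi}\log T+O(1),\qquad \alpha_m>K_m. \tag{2}$$

Their worst-case bound grows as $T^{1-\xi}$, up to logarithms.

The coefficient in (2) is linear in the group sizes, although large groups are the reason to use the model. In the pricing application of [1], a group is a market and an arm is a price $p$ with mean revenue $p(1-\theta_mp)^2$. Refining the price list of a poor market adds no unknown parameter, yet it increases (2). General structured bandit policies attain the best coefficient of $\log T$, but their lower-order terms pay for finding the most informative arms. We show that this search can be done at a cost independent of $K_m$.

Our contributions are as follows.

1. We prove a finite-time parameter-dependent bound with the optimal leading coefficient and no explicit dependence on $K_m$ or on the constants in (1). For every suboptimal group, the coefficient of $\log T$ improves on (2) by a factor of at least $K_m/\Delta_m$.
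2. We show that the same policy has worst-case regret $O(\sqrt{MT})$, with a universal constant, for arbitrary monotone reward functions.
3. We construct a small, parameter-independent core set for the exploration program of a monotone group. This is what removes $K_m$ from the first result.

Section 5 records the matching lower bounds, which are classical.

## 2 Related Literature

We review the work closest to ours, according to how much the arms reveal about each other.

### 2.1 Non-informative and Global Bandits

For unrelated arms, Lai and Robbins [2] found the optimal coefficient of $\log T$. Ménard and Garivier [3] attained it together with the minimax rate. For a single group, greedy play has bounded regret with linear reward functions [4] and under (1) [5]. Atan, Tekin and van der Schaar [5] also combine greedy play with UCB1 to obtain worst-case regret $\tilde O(\sqrt T)$ for a fixed number of arms. A single group satisfying (1) has no $\log T$ term, so the problem of exploring a suboptimal group at least cost does not arise there.

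### 2.2 Group-informative Bandits

Singh, Liu, Sun and Shroff [6] extend [1] to vector parameters, assuming that the divergences of arms in a group are comparable. Their regret is logarithmic, with a coefficient that still grows with the group sizes. The policies of [7, 8] use confidence sets for a shared parameter to discard arms, and we borrow this device. Policies that are only optimistic can miss the optimal coefficient by an arbitrary factor [16].

### 2.3 General Structured Bandits

Our $c(\boldsymbol\theta)$ is a special case of the coefficient of Graves and Lai [9]. Its asymptotic attainability under regularity conditions is known [9–12], with lower-order terms that depend on the number of arms.

Among finite-time results, Jun and Zhang [13] replace that number by an effective one for finite hypothesis classes, losing a constant factor in the leading term. They also show that following the optimal allocation can give linear worst-case regret. Wagenmaker and Foster [14] control the lower-order terms by a complexity measure of the model class. We know of no bound on that measure for monotone classes that is free of both size and smoothness. For linear bandits, Kirschner et al. [15] combine asymptotic optimality with nearly optimal worst-case regret.

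The pattern of estimating an allocation and then verifying with it comes from [12, 16, 17]. Keeping extreme elements for a grid of directions is a standard way to build geometric core sets [18]. Our choice of arm within a group resembles stochastic approximation [19].

## 3 Problem Formulation

Group $m\in\{1,\dots,M\}$ has a finite arm set $\mathcal K_m$ and an unknown parameter $\theta_m$ in a known set $\Theta_m\subseteq[0,1]$. The parameters of different groups are unrelated. The functions $\mu_{m,k}:\Theta_m\to[0,1]$ are known. At time $t$ the player pulls an arm $[m(t),k(t)]$ and observes $X_t=\mu_{m(t),k(t)}(\theta_{m(t)})+\eta_t$.

**Assumption 1.** (i) Each $\mu_{m,k}$ is nondecreasing or nonincreasing. (ii) Given the past and the chosen arm, $\mathbb E e^{a\eta_t}\le e^{a^2/2}$ for all real $a$.

On an interval, (1) implies (i). Part (ii) covers rewards in $[0,1]$ and standard Gaussian noise.

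The *direction* $\sigma_{m,k}$ of an arm is $+1$ if its function is nondecreasing and $-1$ otherwise. A *chain* is a nonempty set of arms with the same group and direction. We omit $m$ when the group is fixed.

**Proposition 2.** *Fix a group.*

*(i) For each chain $\mathcal C$ and real $z$ there is an arm $k(\mathcal C,z)\in\mathcal C$ such that, for every $\lambda$, $\max_{k\in\mathcal C}\mu_k(\lambda)\ge z$ implies $\mu_{k(\mathcal C,z)}(\lambda)\ge z$.*

*(ii) Assign to each arm a possibly empty interval $\mathcal J_k\subseteq\mathbb R$. There are at most two arms, called witnesses, such that for every $\lambda$, if $\mu_k(\lambda)\notin\mathcal J_k$ holds for some arm then it holds for a witness.*

*Proof.* The upward closed subsets of $\Theta_m$ are totally ordered by inclusion, and so are the downward closed ones. For (i), take the arm with the largest set $\{\lambda:\mu_k(\lambda)\ge z\}$. For (ii), write each set $\{\lambda:\mu_k(\lambda)\notin\mathcal J_k\}$ as the union of an upward closed and a downward closed set. Take an arm with the largest set of each kind. ∎

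Let $\mu_m(\lambda)=\max_k\mu_{m,k}(\lambda)$ and $\mu^*=\max_m\mu_m(\theta_m)$. The gaps are $\Delta_{m,k}=\mu^*-\mu_{m,k}(\theta_m)$ and $\Delta_m=\min_k\Delta_{m,k}$. An arm or group is *optimal* if its gap is zero, and ties are allowed. The regret is

$$R(\boldsymbol\theta,T)=\mathbb E\sum_{t=1}^T\Delta_{m(t),k(t)}.$$

Throughout, $C$ is a universal constant that may change between occurrences.

## 4 Algorithm and Regret Analysis

### 4.1 The CORE-g Policy

The policy runs in epochs of three phases. It first computes a level $y$ slightly below $\mu^*$. It then tries to verify cheaply that each group lies below $y$. Finally it plays the remaining groups by an index rule.

We begin with the cost of verification. Fix a group with parameter $\theta$ and a level $y\le1$. For $s\in\{+1,-1\}$, let $\Lambda^s$ be the set of parameters at which some arm of direction $s$ has mean above $y$. Thus $\Lambda^{+1}$ is upward closed and $\Lambda^{-1}$ is downward closed. Let $S=\{s:\Lambda^s\neq\emptyset\}$. For $s\in S$, define the limiting mean $a_k^s$ at the inner end of $\Lambda^s$ by

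$$s\sigma_ka_k^s=\inf_{\lambda\in\Lambda^s}s\sigma_k\mu_k(\lambda).$$

These objects are known to the player. The unknown quantities are

$$u_k=\mu_k(\theta),\qquad z_k=y-u_k,\qquad \Gamma=\min_kz_k,\qquad d_k^s=s\sigma_k(a_k^s-u_k).$$

We call $z_k$ the *shortfall* of a pull of arm $k$.

If $\theta\in\Lambda^s$, then $d_k^s\le0$ for all $k$. Otherwise $d_k^s\ge0$ for all $k$, and monotonicity gives, for every vector $x\ge0$,

$$\inf_{\lambda\in\Lambda^s}\sum_kx_k(\mu_k(\lambda)-u_k)^2=\sum_kx_k(d_k^s)^2. \tag{3}$$

When $\Gamma>0$, the cost of one unit of information from a set of arms $\mathcal A$ is

$$v(\mathcal A)=\inf\Big\{\sum_{k\in\mathcal A}x_kz_k:\ x\ge0,\ \ \tfrac12\sum_{k\in\mathcal A}x_k(d_k^s)^2\ge1\ \text{ for all }s\in S\Big\}. \tag{4}$$

Write $v$ for the value when $\mathcal A$ is the whole group.

For $g>0$ and an integer $\ell\ge1$, consider the grid of vectors $w\in\{0,\frac1{\ell g},\frac2{\ell g},\dots,\frac{4\ell+3}{\ell g}\}^S$. By convexity, each set

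$$\mathcal J_k(w)=\Big\{u\in\mathbb R:\ \tfrac12\sum_{s\in S}w_s(a_k^s-u)^2\le y-u\Big\}$$

is an interval. The *core set* $\mathcal A(y,g,\ell)$ collects the witnesses for these intervals over all grid points $w$. It has at most $2(4\ell+4)^2$ arms and does not depend on $\theta$.

**Proposition 3.** *If $\Gamma>0$, then $v\le4/\Gamma$. If $\Gamma\ge g$, then $v(\mathcal A(y,g,\ell))\le v+2/(\ell g)$.*

*Proof.* For $s\in S$, take the arm of direction $s$ with the largest set $\{\mu_k>y\}$. This set is $\Lambda^s$, so $a_k^s\ge y$ and $d_k^s\ge z_k$. The weight $x_k=2/z_k^2$ meets constraint $s$ at cost $2/z_k\le2/\Gamma$. This proves the first claim.

By linear programming duality, $v(\mathcal A)$ is the supremum of $\|w\|_1$ over $w\ge0$ such that $u_k\in\mathcal J_k(w)$ for all $k\in\mathcal A$. This includes the case $v(\mathcal A)=\infty$, because $w=0$ is feasible. Decreasing coordinates of $w$ preserves feasibility.

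Suppose the second claim fails. After scaling down, some $w$ feasible for the core set satisfies

$$v+\frac2{\ell g}<\|w\|_1\le v+\frac3{\ell g}\le\frac{4\ell+3}{\ell g}.$$

Round $w$ down to a grid point $w'$. It is still feasible for the core set, and $\|w'\|_1>v$. Hence $u_k\notin\mathcal J_k(w')$ for some arm of the group, and therefore for a witness. That witness is in the core set, a contradiction. ∎

All verification samples are drawn by one primitive. $\mathrm{Run}(k,b,n)$ pulls arm $k$ until the sum of $y-X_t$ over the run reaches $b$, or until $n$ pulls have been made. If the sum reaches $b$, the run *falls*. The number $b$ is the *charge* of the run.

> **Algorithm 1: Test$(m,y,\mathcal G,\ell)$**, for a nonempty $\mathcal G\subseteq\mathcal K_m$.
>
> Put $h=\ell^6$. If $S=\emptyset$, pass without pulling.
>
> 1. *Scale search.* Split $\mathcal G$ by direction into at most two chains. At scale $i=1,2,\dots$, put $g=2^{-i}$ and call $\mathrm{Run}\big(k(\mathcal C,y-g),\,8(\ell+i)/g,\,4(\ell+i)/g^2\big)$ for each chain $\mathcal C$. End the search at the first scale where all runs fall, and keep that $g$.
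> 2. *Pilot.* For each $k\in\mathcal A(y,g,\ell)$, call $\mathrm{Run}(k,\ell^3/g,\ell^3/g^2)$ and let $\hat u_k$ be its average reward. Put $\hat z_k=y-\hat u_k$ and $\hat d_k^s=\max\{0,s\sigma_k(a_k^s-\hat u_k)\}$. Fail if some $\hat z_k<g/2$. Otherwise solve (4) on the core set with these estimates, and fail if its value exceeds $5/g$. Take an optimal solution $\hat x$ with at most two nonzero entries, and put $q_k=\lceil(1+6/\ell)h\hat x_k\rceil$.
> 3. *Verification.* For each $k$ with $q_k>0$, call $\mathrm{Run}(k,6h/g,q_k)$ and denote its rewards by $X_{k,j}$. Pass if no run falls and, for every $s\in S$,
> $$\sum_k\hat d_k^s\sum_{j\le q_k}s\sigma_k(a_k^s-X_{k,j})\ \ge\ \Big(2h\sum_kq_k(\hat d_k^s)^2\Big)^{1/2}. \tag{5}$$
> Otherwise fail.

Epoch $r=1,2,\dots$ uses the parameters

$$n_r=M4^r,\qquad L_r=\log n_r,\qquad \beta_r=L_r+2\log L_r,$$

$$\ell_r=200+\lceil L_r^{1/7}\rceil,\qquad h_r=\ell_r^6,\qquad Q_r=2^r/\sqrt r.$$

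Each group has a *credit* $H_m$, initially zero, which records the evidence that it is suboptimal.

> **Algorithm 2: epoch $r$ of CORE-g.**
>
> If $r=1$, set $\mathcal G_m=\mathcal K_m$ and go to phase 3.
>
> 1. *Parameter update.* Let $\bar X$ be the average reward in phase 3 of epoch $r-1$. Set $y_r=\min\{1,\bar X-2\sqrt{L_r/n_{r-1}}\}$. For each $m$, let $\hat\Theta_m$ consist of the $\lambda\in\Theta_m$ with
> $$\Big|\sum_t\sigma_{m,k(t)}\big(X_t-\mu_{m,k(t)}(\lambda)\big)\Big|\le\sqrt{8NL_r},$$
> where the sum is over the $N$ pulls of group $m$ in epoch $r-1$. Let $\mathcal G_m$ be the set of arms that attain $\mu_m(\lambda)$ for some $\lambda\in\hat\Theta_m$. If $\hat\Theta_m$ is empty, let $\mathcal G_m=\mathcal K_m$.
> 2. *Group testing.* For each $m$, call Test$(m,y_r,\mathcal G_m,\ell_r)$ repeatedly while $H_m<\beta_r$. After a pass, set $H_m\leftarrow\min\{H_m+h_r,\ \beta_r+L_r/2\}$. If the next run would take the group's total charge in this epoch above $Q_r$, *abandon* the test and go to the next group. A group that ends with $H_m\ge\beta_r$ is *frozen* for this epoch.
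> 3. *Arm selection.* Split the sets $\mathcal G_m$ of the unfrozen groups by direction into chains $\mathcal C_j$. Use all groups if all are frozen. Let $N_j$ and $\bar X_j$ be the pull count and average reward of chain $j$ in this phase, both initially zero. Put $\phi_n=4\cdot2^{r/3}n^{-2/3}$. For $n_r$ slots, choose a chain maximizing $\bar X_j+2\phi_{N_j+1}$ and pull its arm $k(\mathcal C_j,\bar X_j+\phi_{N_j+1})$.

### 4.2 Regret Analysis

For a suboptimal group and $0\le\epsilon<\Delta_m$, define

$$c_m(\epsilon)=\inf\Big\{\sum_kx_k\Delta_{m,k}:\ x\ge0,\ \ \tfrac12\sum_kx_k\big(\mu_{m,k}(\lambda)-\mu_{m,k}(\theta_m)\big)^2\ge1\ \text{ whenever }\mu_m(\lambda)>\mu^*-\epsilon\Big\}.$$

Put $c(\boldsymbol\theta)=\sum_{m:\Delta_m>0}c_m(0)$. By (3), each $c_m(\epsilon)$ is a linear program with at most two information constraints. The weights in the proof of Proposition 3, taken at $y=\mu^*-\epsilon$, give

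$$c_m(\epsilon)\le\frac{4\Delta_m}{(\Delta_m-\epsilon)^2}. \tag{6}$$

For an optimal group, let $\underline\Theta_m$ be the set of $\lambda$ at which some arm with $\Delta_{m,k}>0$ attains $\mu_m(\lambda)$. With $\inf\emptyset=\infty$, define

$$\kappa_m=\inf_{\lambda\in\underline\Theta_m}\min_k|\mu_{m,k}(\lambda)-\mu_{m,k}(\theta_m)|.$$

This is the counterpart, in reward units, of the biased distance $\delta_m=\operatorname{dist}(\theta_m,\underline\Theta_m)$ of [1]. Under (1), continuity gives $\delta_m>0$, and $\kappa_m\ge D_1\delta_m^{\gamma_1}$.

Let $\Delta_0$ be the minimum of $1$, the gaps of the suboptimal groups, and the numbers $\kappa_m$ of the optimal groups. Our main result is the following.

**Theorem 4.** *Suppose Assumption 1 holds and $\Delta_0>0$. For all $T\ge2$ and $0<\epsilon<\Delta_0$, CORE-g satisfies*

$$R(\boldsymbol\theta,T)\le\sum_{m:\Delta_m>0}\left(c_m(\epsilon)\log T+C\,\frac{(\log T)^{6/7}+\log(1/\epsilon)}{\Delta_m}\right)+\frac{CM}{\Delta_0}\log^3\frac{2M}{\Delta_0}. \tag{7}$$

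*The term $(\log T)^{6/7}$ can be omitted for each group with $\sup_\lambda\mu_m(\lambda)\le\mu^*-\epsilon$.*

The policy does not use $\epsilon$, so it can be chosen for each $T$. The size of an optimal group affects (7) only through $\kappa_m$. A suboptimal group affects the lower-order terms only through its gap.

The next corollary specializes (7) to the model of [1] and to its two extremes.

**Corollary 5.** *Suppose also that $\Theta_m=[0,1]$ and that (1) holds.*

1. *If $\mu^*\notin\{\mu_m(0),\mu_m(1)\}$ for every suboptimal group, then, as $T\to\infty$ on a fixed instance,*
$$R(\boldsymbol\theta,T)\le c(\boldsymbol\theta)\log T+O\big((\log T)^{6/7}\big).$$
*If in addition $c(\boldsymbol\theta)=0$, the regret is bounded. The condition on $\mu^*$ holds for Lebesgue-almost every $\boldsymbol\theta$.*
2. *If $M=1$, then $R(\theta,T)\le C\Delta_0^{-1}\log^3(2/\Delta_0)$ for all $T$, where $\Delta_0\ge\min\{1,D_1\delta_1^{\gamma_1}\}$.*
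3. *If every group has a single arm with mean $\theta_m$, then $\limsup_TR(\boldsymbol\theta,T)/\log T\le\sum_{m:\Delta_m>0}2/\Delta_m$, the Gaussian Lai–Robbins coefficient.*

We now compare with (2), in the setting of this corollary but without any condition on $\mu^*$. Let $m$ be suboptimal. If $\max_\lambda\mu_m(\lambda)<\mu^*$, then $c_m(\epsilon)=0$ for small $\epsilon$.

Otherwise the mean of some arm in the group varies by an amount $d\ge\Delta_m$. By (1), $d\le Ad^{2\xi}$, so $A\ge\Delta_m^{1-2\xi}$. The coefficient of group $m$ in (2) is therefore at least $4K_m/\Delta_m^2$. Ours is at most $4/\Delta_m$, by (6) with $\epsilon\downarrow0$.

Our second result is parameter-free and does not require $\Delta_0>0$.

**Theorem 6.** *Under Assumption 1, CORE-g satisfies $\sup_{\boldsymbol\theta}R(\boldsymbol\theta,T)\le C\sqrt{MT}$ for all $T\ge1$.*

The proofs of these three results are in the appendix.

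## 5 Lower Bounds

In this section the noise is standard Gaussian. Both theorems are instances of known results, included to show that the upper bounds are tight. We use the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [20, Theorem 14.2].

We start with the worst case.

**Theorem 7.** *For $T\ge M$ there are reward functions satisfying (1) on which every policy has $\sup_{\boldsymbol\theta}R(\boldsymbol\theta,T)\ge\sqrt{MT}/C$.*

*Proof.* For $M\ge2$, give each group one arm with mean $\theta_m\in[0,1]$. The minimax regret of this Gaussian bandit is at least $\sqrt{(M-1)T}/27$ [20, Theorem 15.2].

For $M=1$, take two arms with means $\theta$ and $1-\theta$, and compare $\theta=\frac12\pm\frac1{2\sqrt T}$. The divergence between the two histories is $1/2$, so the two regrets sum to at least $e^{-1/2}\sqrt T/4$. ∎

The parameter-dependent bound is that of Graves and Lai [9].

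**Theorem 8.** *If a policy has $R(\boldsymbol\theta,T)=o(T^a)$ for all $\boldsymbol\theta$ and all $a>0$, then $\liminf_TR(\boldsymbol\theta,T)/\log T\ge c(\boldsymbol\theta)$ for all $\boldsymbol\theta$.*

*Proof.* Assume the limit inferior is finite, and let $N_{m,k}(T)$ count pulls. Choose horizons attaining it along which $\mathbb EN_{m,k}(T)/\log T\to x_{m,k}$ for every arm of every suboptimal group.

Fix such a group and a $\lambda$ with $\mu_m(\lambda)>\mu^*$. Form $\boldsymbol\theta'$ by replacing $\theta_m$ with $\lambda$. The divergence between the histories is

$$D=\tfrac12\sum_k\mathbb EN_{m,k}(T)\big(\mu_{m,k}(\lambda)-\mu_{m,k}(\theta_m)\big)^2.$$

Considering the event that group $m$ is pulled more than $T/2$ times gives

$$R(\boldsymbol\theta,T)+R(\boldsymbol\theta',T)\ge\tfrac T4\min\{\Delta_m,\mu_m(\lambda)-\mu^*\}\,e^{-D}.$$

Hence $D\ge(1-o(1))\log T$, so $(x_{m,k})_k$ is feasible for $c_m(0)$. Sum over $m$. ∎

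The coefficient is not determined by the group gaps alone. Let group 1 have one arm with mean $\theta_1=1/2$. Let group 2 have $\theta_2=0$ and two arms with means $\lambda$ and $\frac12-\Delta+\Delta\lambda$, where $0<\Delta<1/2$. Then $\Delta_2=\Delta$. Exploring with the better arm of group 2 costs $8/\Delta$ per unit of information, while the worse arm gives $c(\boldsymbol\theta)=4$.

On this instance CORE-g pulls group 2 at most $(4/\Delta+o(1))\log T$ times in expectation. The bound in [1, Theorem 8], read for unit-variance Gaussian rewards, would require $(2/\Delta^2+o(1))\log T$ pulls. It therefore does not hold in general under that reading, and we use Theorem 8 above as the benchmark.

## 6 Conclusion

One policy attains both the optimal logarithmic coefficient and the minimax rate in regional bandits, with finite-time bounds that contain no group sizes or smoothness constants. Monotonicity makes this possible, because two arms suffice to check each dual solution of the exploration program.

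Several limitations remain. The universal constants are very large, so the policy is a theoretical construction. We do not claim that the exponent $6/7$ is optimal, or that the last term of (7) is always smaller than the constant term in [1]. In the endpoint case excluded from Corollary 5, we obtain $\lim_{\epsilon\downarrow0}c_m(\epsilon)$, which can exceed $c_m(0)$. Finally, the coefficient is optimal for Gaussian noise, and narrower noise classes may permit a smaller one.

## Appendix

### A Preliminaries

Let $\eta_1,\eta_2,\dots$ be the noises in a predictably selected sequence of pulls, possibly multiplied by predictable signs. Set them to zero after the last pull, and write $W_j=\sum_{i\le j}\eta_i$. For fixed weights $\alpha_i$ and $a,b,x>0$, the maximal inequality for exponential supermartingales gives

$$\mathbb P\Big(\max_j\sum_{i\le j}\alpha_i\eta_i\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\alpha_i^2}\Big), \tag{8}$$

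$$\mathbb P(\exists j:\ W_j\ge a+bj)\le e^{-2ab}. \tag{9}$$

Lemmas 9–11 hold conditionally on the history at the start of the run, phase or test concerned. We often use $r\le L_r$, $h_r\le CL_r^{6/7}$ and $L_r\le\ell_r^7$.

**Lemma 9.** *Let $y\le1$ and $\ell\ge200$.*

*(i) A run in Algorithm 1 with charge $b$ makes at most $b^2$ pulls and has expected total shortfall at most $4b$.*

*(ii) Scales $1,\dots,i$ of the search have total charge at most $32(\ell+i)2^i$. If the search ends at scale $i$, the pilot has charge at most $C\ell^52^i$ and the verification at most $12h2^i$. These last two steps make at most $Ch4^i$ pulls.*

*Proof.* The checks in the pilot ensure $\hat x_k\le10/g^2$, so $q_k\le12h/g^2$. All counts of pulls and charges now follow from Algorithm 1 and the size of the core set.

If a run makes $\tau\le n\le b^2$ pulls, then $(\tau-1)z_k-W_{\tau-1}<b$. Its total shortfall is thus at most $1+b+\max_{0\le j\le n}W_j$. By (8), the expectation is at most $1+b+\sqrt{\pi n/2}\le4b$. ∎

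In particular, each group is pulled at most $Q_r^2=4^r/r$ times in phase 2. Epoch $r$ therefore lasts at most $2n_r$ slots.

### B The Arm Selection Phase

**Lemma 10.** *Let $\bar u$ be the largest mean available in phase 3 of epoch $r$. Let $\mathcal R$ be the sum, over this phase, of $\bar u$ minus the mean of the pulled arm. Then*

$$\mathbb E\mathcal R\le CM2^r,\qquad \mathbb P(\mathcal R>CM2^rL_r^2)\le Cn_r^{-2}.$$

*Proof.* Put $B=2^r$, and consider a chain containing an arm of mean $\bar u$. Let $\nu_n$ and $\eta_n$ be the mean and noise of its $n$th pull. Let $Y_n$ be its average reward after $n$ pulls, with $Y_0=0$. Define

$$Z_n=\sum_{i>n}\frac{\eta_i}i,\qquad \zeta=\max_{n\ge1}\Big(|Z_{n-1}|-\frac{\phi_n}4\Big)^+,\qquad V_n=Y_n+Z_n.$$

Then

$$V_n=V_{n-1}+\frac{\nu_n-Y_{n-1}}n=Z_{n-1}+\frac{(n-1)Y_{n-1}+\nu_n}n. \tag{10}$$

*The index of this chain stays high.* We show by induction that $V_n\ge\bar u-\zeta-\frac32\phi_{n+1}$ after each pull. Since $\frac32(\phi_n-\phi_{n+1})\le\phi_n/n$, it suffices to prove

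$$V_n\ge\bar u-\zeta-\tfrac32\phi_n+\phi_n/n. \tag{11}$$

Suppose $Y_{n-1}+\phi_n>\bar u$, which is always so for $n=1$. The second form of (10) and $\nu_n\ge0$ give

$$V_n\ge-\zeta-\phi_n/4+(1-1/n)(\bar u-\phi_n).$$

This implies (11), because $\bar u/n\le\phi_n/4$. If instead $Y_{n-1}+\phi_n\le\bar u$, Proposition 2(i) gives $\nu_n\ge Y_{n-1}+\phi_n$. The first form of (10) and the induction hypothesis then give (11).

Consequently the index $Y_n+2\phi_{n+1}$ is at least $\bar u-2\zeta$ throughout the phase.

*The tail of $\zeta$.* For $2^j\le n<2^{j+1}$, the variable $Z_{n-1}$ is a difference of two partial sums of $\sum_{i\ge2^j}\eta_i/i$. Also $\sum_{i\ge2^j}i^{-2}\le2^{1-j}$. Writing $\rho_j=2^j/B^2$, we obtain from (8)

$$\mathbb P(B\zeta>x)\le2\sum_{j\ge0}\exp\Big(-\frac{2^j}{16}\Big(\frac xB+\frac{\phi_{2^{j+1}}}4\Big)^2\Big)\le2\sum_{j\ge0}\exp\Big(-\frac{\rho_jx^2+\rho_j^{-1/3}}{48}\Big).$$

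For $x\ge1$, the last numerator is at least both $\sqrt x$ and $\rho_j+\rho_j^{-1/3}$. The $\rho_j$ are distinct powers of two, so

$$\mathbb P(B\zeta>x)\le Ce^{-\sqrt x/96}. \tag{12}$$

*Summing over chains.* Let $W_{j,n}$ be the noise sum of the first $n$ pulls of chain $j$, and put $G_j=\max_{n\ge0}(W_{j,n}-n/B)$. By (9), $\mathbb P(G_j\ge a)\le e^{-2a/B}$.

If chain $j$ is pulled $N_j\ge1$ times, its index before the last pull is at least $\bar u-2\zeta$. Its contribution to $\mathcal R$ is therefore at most

$$1+2\zeta N_j+8B^{1/3}N_j^{1/3}+N_j/B+G_j.$$

There are at most $2M$ chains and $\sum_jN_j=MB^2$. By concavity,

$$\mathcal R\le15MB+2MB^2\zeta+\sum_jG_j.$$

Both claims follow from (12) and the tails of the $G_j$. ∎

### C A Single Test

**Lemma 11.** *Run Algorithm 1 without a budget, with $y\le1$, $\ell\ge200$ and $S\neq\emptyset$. Suppose $\mathcal G$ contains a best arm of the group.*

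*(a) If $2^{-i}\ge\Gamma$, a search that reaches scale $i$ ends there with probability at most $e^{-2(\ell+i)}$. If $2^{-i}\le\Gamma/4$, it continues with probability at most $2\exp(-(\ell+i)4^i\Gamma^2/2)$.*

*(b) If $\Gamma<0$, the search ends with probability at most $e^{-2\ell}$. Given that it ends, the test passes with probability at most $e^{-h}$.*

*(c) If $\Gamma>0$, the test fails with probability at most $1/\ell$, and its expected total shortfall is at most*

$$hv+C\,\frac{\ell^5+\log(2/\Gamma)}\Gamma.$$

*Proof.* (a) The runs at scale $i$ have $n=4(\ell+i)/g^2$ and $b=2ng$. If $g\ge\Gamma$, Proposition 2(i) shows that one of them uses an arm with $z_k\le g$. It falls only if $-W_j\ge b/2$ for some $j\le n$. If $g\le\Gamma/4$, a run that does not fall has $W_n>n\Gamma-b\ge n\Gamma/2$. Apply (8) in both cases.

(b) The first claim follows by summing (a) over $i$. Since $\Gamma<0$, we have $\theta\in\Lambda^s$ for some $s$, and then all $d_k^s\le0$. The left side of (5) equals $\sum_kq_k\hat d_k^sd_k^s\le0$ plus a weighted noise sum. The squared weights add up to $\sum_kq_k(\hat d_k^s)^2>0$, so (8) gives the second claim.

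(c) Let $I$ be the final scale, so that $g=2^{-I}$. From the first scale with $2^{-i}\le\Gamma/4$ onward, the search continues with probability less than $1/4$ at each scale. Thus (a) gives

$$\mathbb P(g>\Gamma)\le e^{-2\ell},\qquad \mathbb E2^I\le\frac C\Gamma,\qquad \mathbb E[I2^I]\le\frac{C\log(2/\Gamma)}\Gamma. \tag{13}$$

Condition on a search ending with $g\le\Gamma$, and let $\mathcal A$ be the core set.

*Accuracy of the pilot.* Put $b=\ell^3/g$ and $\rho_k=\sqrt{g/z_k}/(4\ell)\le1/4$. By (9), the pilot run of arm $k$ has $|W_j|\le\rho_k(b+z_kj)$ for all $j$, except with probability $2e^{-\ell/8}$.

On this event its length $\tau$ satisfies $b\le3z_k\tau$. Indeed, a fall gives $b\le z_k\tau+(b+z_k\tau)/4$, and otherwise $\tau=b/g$. Hence, except with probability $4(4\ell+4)^2e^{-\ell/8}$,

$$|\hat u_k-u_k|\le\sqrt{gz_k}/\ell\qquad\text{for all }k\in\mathcal A. \tag{14}$$

*Cost of the allocation.* Assume (14), and write $\|d\|_x^2=\sum_kx_kd_k^2$. Since $z_k\ge g$ and $d_k^s\ge0$, for every $x\ge0$ supported on $\mathcal A$ we have

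$$|\hat z_k-z_k|\le z_k/\ell,\qquad \|\hat d^s-d^s\|_x\le\sqrt{g\,(x\cdot z)}/\ell. \tag{15}$$

Let $x^*$ attain $v(\mathcal A)$, which is at most $4.01/g$ by Proposition 3. By (15), $\|\hat d^s\|_{x^*}\ge\sqrt2(1-2/\ell)$. So $(1-2/\ell)^{-2}x^*$ is feasible for the estimated program, whose value is therefore at most

$$(1+1/\ell)(1-2/\ell)^{-2}v(\mathcal A)\le5/g.$$

Both checks in the pilot succeed. Rounding affects at most two arms, each with $z_k\le1$, so

$$q\cdot z\le\frac{(1+6/\ell)(1+1/\ell)}{(1-1/\ell)(1-2/\ell)^2}\,h\,v(\mathcal A)+2\le\min\Big\{\frac{5h}g,\ hv+\frac{C\ell^5}g\Big\}. \tag{16}$$

*Success of the verification.* By (16), a fall requires $-W_j\ge h/g$ for some $j\le q_k\le5h/g^2$. Each of the at most two runs thus falls with probability at most $e^{-h/10}$.

Divide (5) by $\|\hat d^s\|_q$, so that its right side becomes $\sqrt{2h}$. By Cauchy–Schwarz, (15) and (16), the noiseless part of its left side is at least

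$$\|\hat d^s\|_q-\|\hat d^s-d^s\|_q\ge\sqrt{2h(1+6/\ell)}-\sqrt{5h}/\ell\ge\sqrt{2h}+\ell^2.$$

Using (8) once more, the overall failure probability is at most

$$e^{-2\ell}+4(4\ell+4)^2e^{-\ell/8}+2e^{-h/10}+2e^{-\ell^4/2}\le1/\ell.$$

*Expected shortfall.* By Lemma 9, the search and pilot contribute at most $C\,\mathbb E[(\ell^5+I)2^I]$. When $g\le\Gamma$ and (14) holds, the verification contributes at most $hv+C\ell^52^I$, by (16).

In the other cases its conditional expected shortfall is at most $48h2^I$, by Lemma 9. These cases contribute at most $48he^{-2\ell}/\Gamma+48(h/\ell)\,\mathbb E2^I$. Now apply (13). ∎

Part (c) is trivial when $S=\emptyset$. An abandoned test is an initial segment of a test without a budget, which we may imagine continued with zero noise. The upper bounds on the probabilities of ending the search, passing and failing therefore also hold in Algorithm 2. So does the shortfall bound in (c), since all shortfalls there are positive.

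### D Proof of Theorem 6

Call an epoch $r\ge2$ *valid* if $y_r<\mu^*$ and $\theta_m\in\hat\Theta_m$ for all $m$. This is determined before the first pull of the epoch. In a valid epoch, each $\mathcal G_m$ contains a best arm of its group.

By (8), $\mathbb P(y_r\ge\mu^*)\le n_r^{-2}$. A union bound over $m$ and $N\le2n_{r-1}$ shows that some confidence set misses its parameter with probability at most $4Mn_{r-1}n_r^{-4}\le n_r^{-2}$. So epoch $r$ is invalid with probability at most $2n_r^{-2}$.

Put $p_r=e^{-\beta_r}=1/(n_rL_r^2)$.

**Lemma 12.** *A given optimal group is frozen in epoch $r$ with probability at most $Cp_r$.*

*Proof.* Let $H(r)$ be its credit after epoch $r$. In a valid epoch Lemma 11(b) applies. Let $F_j$ be zero unless the group's first $j$ tests in the epoch are completed. If they are, let $F_j=e^{h_rP_j}$, where $P_j$ counts the passes among them.

Then $F_0=1$ and $\mathbb EF_j\le(2e^{-2\ell_r})^j$, conditionally on the start of the epoch. Moreover $e^{H(r)-H(r-1)}\le\sum_{j\ge0}F_j$. In an invalid epoch we use $H(r)\le\beta_r+L_r/2$. Together these give

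$$\mathbb Ee^{H(r)}\le\frac{\mathbb Ee^{H(r-1)}}{1-2e^{-2\ell_r}}+2L_r^2n_r^{-1/2}.$$

Both $\sum_re^{-2\ell_r}$ and $\sum_rL_r^2n_r^{-1/2}$ are bounded by universal constants. Hence $\mathbb Ee^{H(r)}\le C$, and Markov's inequality finishes the proof. ∎

It follows that an optimal arm is available in phase 3, except with probability $Cp_r$. By Lemma 10, the regret $\mathcal R_r^*$ of that phase against $\mu^*$ satisfies

$$\mathbb E\mathcal R_r^*\le CM2^r,\qquad \mathbb P(\mathcal R_r^*>CM2^rL_r^2)\le Cp_r. \tag{17}$$

If $W$ is the noise sum in phase 3 of epoch $r-1$, then

$$(\mu^*-y_r)^+\le\frac{\mathcal R_{r-1}^*+|W|}{n_{r-1}}+2\sqrt{\frac{L_r}{n_{r-1}}}. \tag{18}$$

Since $L_r/M\le Cr$, we get $\mathbb E(\mu^*-y_r)^+\le C\sqrt r\,2^{-r}$.

The regret of a test pull is its shortfall plus $\mu^*-y_r$. By Lemma 9, the expected regret of phase 2 is at most

$$4MQ_r+MQ_r^2\cdot C\sqrt r\,2^{-r}\le CM2^r.$$

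Thus

$$\mathbb E[\text{regret in epochs }1,\dots,r]\le CM2^r=C\sqrt{Mn_r}. \tag{19}$$

If $T<M$, the regret is at most $T\le\sqrt{MT}$. Otherwise let $\bar r$ be the first epoch with $n_{\bar r}\ge T$. Then $n_{\bar r}\le4T$, and epochs $1,\dots,\bar r$ cover the horizon. Now (19) proves the theorem. ∎

### E Proof of Theorem 4

The case $T<M$ is immediate. Let $T\ge M$, and define $\bar r$ as above.

**Step 1: early epochs.** Put $e_r=C_1L_r^22^{-r}$. Call an epoch *good* if it is valid and $\mu^*-y_r\le e_r$. By (8), (17) and (18), there is a universal $C_1$ for which each epoch $r\ge2$ is good except with probability $Cp_r$.

Let $C_2\ge\max\{16,2C_1\}$ be a universal constant, to be fixed in Step 2. Let $r_0\ge2$ be the least integer such that

$$2^r\ge C_2L_r^3/\Delta_0\qquad\text{for all }r\ge r_0. \tag{20}$$

Since $L_r=\log M+r\log4$, any $r$ violating this inequality has $L_r\le C\log(2M/\Delta_0)$. Hence $2^{r_0}\le C\Delta_0^{-1}\log^3(2M/\Delta_0)$. By (19), the last term of (7) covers epochs $1,\dots,r_0$.

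For $r\ge r_0$ we have $e_r\le\Delta_0/(2L_r)$. In a good epoch, every suboptimal group then has $\Gamma\ge\Delta_m/2$.

**Step 2: the budget suffices.** Fix a good epoch $r\ge r_0$. Put $J=\lceil4L_r\rceil$, and let $i_1$ be the least integer with $2^{i_1}\ge8\sqrt{L_r}/\Delta_0$. By (20), $i_1\le r$.

By Lemma 9, a test that has not entered scale $i_1+1$ has used charge at most $C(h_r+i_1)2^{i_1}\le CL_r^{3/2}/\Delta_0$. Meanwhile $Q_r\ge C_2L_r^{5/2}/\Delta_0$. Fix $C_2$ so that the budget covers $J$ such tests. Then none of a group's first $J$ tests is abandoned unless one of them completes scale $i_1$ without ending its search.

*Suboptimal groups.* By Lemma 11(a), each search continues past scale $i_1$ with probability at most $2e^{-1600L_r}$. By Lemma 11(c), at least half of the first $J$ tests fail with probability at most $2^J200^{-J/2}\le e^{-J}$. Since $Jh_r/2\ge\beta_r$,

$$\mathbb P(\text{a given suboptimal group is not frozen}\mid\text{epoch }r\text{ is good})\le Cn_r^{-4}. \tag{21}$$

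*Optimal groups.* By Lemma 11(b), the first $J$ searches all end with probability at most $e^{-2\ell_rJ}\le n_r^{-4}$. Outside this event, either the group is frozen or some run at scale $i_1$ finishes without falling. In the second case the group receives

$$N\ge800\cdot4^{i_1}\ge51200L_r/\Delta_0^2$$

pulls in the epoch.

Suppose that this happens and that epoch $r+1$ is valid. For $\lambda\in\hat\Theta_m$, subtract the sums in the confidence conditions for $\lambda$ and $\theta_m$. The terms $\sigma_{m,k}(\mu_{m,k}(\lambda)-\mu_{m,k}(\theta_m))$ all have the same sign, so

$$\min_k|\mu_{m,k}(\lambda)-\mu_{m,k}(\theta_m)|\le2\sqrt{8L_{r+1}/N}<\Delta_0\le\kappa_m.$$

Thus $\mathcal G_m$ contains only optimal arms in epoch $r+1$.

**Step 3: bounded contributions.** Call an epoch $r>r_0$ *clean* if it is good and, for every optimal group, $\mathcal G_m$ contains only optimal arms. This too is determined before its first pull. By Step 2 and Lemma 12, an epoch $r>r_0$ is clean except with probability $CMp_r$. The other epochs after $r_0$ contribute expected regret at most

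$$\sum_r2n_r\cdot CMp_r\le CM\sum_rL_r^{-2}\le CM.$$

In a clean epoch, phase 3 has zero regret unless a suboptimal group is unfrozen or an optimal group is frozen. By (21) and Lemma 12, these events also contribute at most $CM$.

Consider next the tests of an optimal group in a clean epoch. Their searches pull only optimal arms. By Lemmas 9 and 11(a), the expected number of other pulls in one test is at most

$$\sum_{i\ge1}e^{-2(\ell_r+i)}\,Ch_r4^i\le Ch_re^{-2\ell_r}.$$

By Lemma 11(b), at most two tests are started on average. Since $\sum_rh_re^{-2\ell_r}\le C$, the total over optimal groups is at most $CM$.

**Step 4: tests of suboptimal groups in clean epochs.** Fix a suboptimal group $m$. The regret of a pull is

$$z_k+\mu^*-y_r\le(1+1/L_r)z_k.$$

Proposition 3 gives $v\le8/\Delta_m$. If $e_r\le\epsilon$, then $\mu^*-\epsilon\le y_r<\mu^*$. By (3), every allocation feasible for $c_m(\epsilon)$ is then feasible for (4). Since also $z_k\le\Delta_{m,k}$, we have $v\le c_m(\epsilon)$. In all cases $v\le\bar v_r$, where

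$$\bar v_r=\begin{cases}\min\{c_m(\epsilon),8/\Delta_m\},&e_r\le\epsilon,\\ 8/\Delta_m,&e_r>\epsilon.\end{cases}$$

Note that $(1+1/L_r)/(1-1/\ell_r)\le1+C/\ell_r$. By Lemma 11(c), the conditional expected regret of a test is therefore at most $(1-1/\ell_r)\,\omega_r$, where

$$\omega_r=h_r\bar v_r+C\,\frac{\ell_r^5+\log(2/\Delta_m)}{\Delta_m}.$$

The test passes or is abandoned with conditional probability at least $1-1/\ell_r$. So the expected regret of all these tests is at most the expected sum of $\omega_r$ over those that pass or are abandoned.

At most one test of the group is abandoned per epoch, and only if the group ends unfrozen. By (21), abandoned tests contribute at most

$$C\sum_rn_r^{-4}\omega_r\le C\log(2/\Delta_m)/\Delta_m.$$

For passes we have the deterministic bound

$$\sum_{\text{passes in epochs }r'\le r}h_{r'}\le\beta_r+h_r+C. \tag{22}$$

To see this, note that tests start only when $H_m<\beta_{r'}$. The passes that add their full $h_{r'}$ to the credit thus sum to at most $\beta_r+h_r$. The cap on the credit acts at most once per epoch, and only if $h_{r'}>L_{r'}/2$. This forces $L_{r'}\le C$, so the capped passes sum to at most $C$.

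Since $L_{\bar r}\le\log(4T)$, the right side of (22) at $r=\bar r$ is at most $\log T+C(\log T)^{6/7}$. An epoch with $e_r>\epsilon$ has $L_r\le C\log(2M/\epsilon)$. Applying (22) twice gives

$$\sum_{\text{passes}}h_r\bar v_r\le c_m(\epsilon)\log T+C\,\frac{(\log T)^{6/7}+\log(2M/\epsilon)}{\Delta_m}. \tag{23}$$

By (22), the passes with $\ell_r\le x$ have $\sum h_r\le Cx^7$. So at most $Cx$ passes have $\ell_r\in(x/2,x]$. Summing over dyadic $x$, there are at most $C\ell_{\bar r}$ passes through epoch $\bar r$. Therefore

$$\sum_{\text{passes}}\Big(\ell_r^5+\log\frac2{\Delta_m}\Big)\le C\ell_{\bar r}^6+C\ell_{\bar r}\log\frac2{\Delta_m}\le C(\log T)^{6/7}+C\log^2\frac2{\Delta_m}. \tag{24}$$

Insert (23) and (24) into the sum of the $\omega_r$, and add over $m$. The terms involving only $\log(2M)$ and $\log(2/\Delta_m)$ are absorbed by the last term of (7). This proves (7).

Finally, suppose $\sup_\lambda\mu_m(\lambda)\le\mu^*-\epsilon$. In clean epochs with $e_r\le\epsilon$ we then have $S=\emptyset$, and the tests make no pulls. Step 4 need only count epochs with $L_r\le C\log(2M/\epsilon)$, which removes the dependence on $T$ for this group. ∎

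### F Proof of Corollary 5

Under (1) we have $\Delta_0>0$. Part 2 is (7) with an empty sum. In Part 3, $c_m(\epsilon)=2\Delta_m/(\Delta_m-\epsilon)^2$, so we let $T\to\infty$ and then $\epsilon\downarrow0$.

For Part 1, fix a suboptimal group. For each direction $s$ present in it, let $f^s$ be the maximum of its reward functions of that direction. Then $f^s$ is continuous and strictly monotone, and it satisfies the lower bound in (1).

We claim that $\max f^s\ne\mu^*$. If $f^{+1}(1)=\mu^*$, then $\mu_m(1)=\mu^*$, because decreasing arms have mean below $\mu^*$ on $[\theta_m,1]$. This is excluded by hypothesis, and the other direction is symmetric.

Hence $S$ is the same for all levels near $\mu^*$. For $s\in S$, the inner end of $\Lambda^s$ solves $f^s(\lambda)=y$. When $y$ moves from $\mu^*$ to $\mu^*-\epsilon$, this point moves by $O(\epsilon^{1/\gamma_1})$, and each $d_k^s$ changes by $O(\epsilon^{\gamma_2/\gamma_1})$. By (3), multiplying an optimal allocation for $c_m(0)$ by $1+O(\epsilon^{\gamma_2/\gamma_1})$ makes it feasible for $c_m(\epsilon)$. Thus

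$$c_m(\epsilon)\le c_m(0)+O(\epsilon^{\gamma_2/\gamma_1}).$$

Taking $\epsilon=\exp(-(\log T)^{6/7})$ in (7), for large $T$, gives the stated bound.

If $c(\boldsymbol\theta)=0$, then $S=\emptyset$ at level $\mu^*$ for every suboptimal group. By the claim, $\max_\lambda\mu_m(\lambda)<\mu^*$ for these groups. The last sentence of Theorem 4, with a small fixed $\epsilon$, gives bounded regret.

The condition on $\mu^*$ can fail only if some $\mu_{m',k}(\theta_{m'})$ equals one of the finitely many numbers $\mu_m(0),\mu_m(1)$. Each reward function is injective, so such $\boldsymbol\theta$ lie in finitely many coordinate hyperplanes, a null set. ∎
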